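# Almost everywhere convergence of adversarial training on every separable metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that non-parametric adversarial training recovers the Bayes classifier at almost every point as the budget vanishes, for every data distribution on every separable metric space. Kernel and nearest-neighbor rules are known to fail in this generality. For the 0–1 loss, the errors of all minimizers at all budgets $\varepsilon\le r$ together cost at most twice the gap between the optimal $r$-robust risk and the Bayes risk. The constant is sharp and depends on neither the dimension nor the number of classes. Binary probability estimates obey Doob's upcrossing inequality, and along dyadic budgets convergence holds for every loss. For two classes, dyadic budgets and finite data, convergence is almost sure once typical balls of radius comparable to $\varepsilon$ contain many more than $\log\log(1/\varepsilon)$ samples. This order is optimal.

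## 1. Introduction

In adversarial training [Ma], a predictor is charged for its worst output near each data point. Given a distribution $\mu$ of labeled points, a loss $\ell$ and a budget $\varepsilon>0$, one minimizes
$$\mathcal R_{\mu,\varepsilon}(u):=\mathbb E_{(x,y)\sim\mu}\Big[\sup_{z\in B(x,\varepsilon)}\ell(u(z),y)\Big].\tag{1.1}$$
When $u$ ranges over all functions, the adversary is the only source of regularization. Robustness can cost accuracy [T, Na], and one would like to know where that cost falls:

> Is a typical point classified optimally at every sufficiently small budget?

Convergence in measure is elementary, but it allows the errors to move with $\varepsilon$ and return to each point infinitely often. For two classes with regular densities on $\mathbb R^d$, Morris and Murray [MM] excluded this by proving local Hausdorff convergence. Morris, Murray and Stinson [MMS] then obtained the rates $O(\sqrt\varepsilon)$ and $O(\varepsilon)$ for non-degenerate densities, according to the regularity of the Bayes boundary. Their exponents do not depend on $d$. However, their proof compares the volumes of two concentric balls, which requires $\varepsilon\lesssim 1/d$, and their finite-data theorem uses more than $\varepsilon^{-3d/2}$ samples.

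Some form of finite dimensionality might seem unavoidable. The pointwise theory of local methods [D1, D2] rests on the Lebesgue–Besicovitch differentiation theorem, which fails even for Gaussian measures on Hilbert space [P]. There are separable metric spaces on which the $k$-nearest-neighbor rule [CG] and the moving window rule [ABC] are inconsistent.

We show that adversarial training has no such obstruction. Let $E_r$ be the set of points at which *some* minimizer, at *some* budget $\varepsilon\le r$, can be made to disagree with the Bayes classifier. Let $m$ be the difference between the two largest conditional class probabilities. For the 0–1 loss we prove
$$\int_{E_r} m\,d\rho\;\le\;2\,(\mathcal R^*_r-\mathcal R^*_0)\;\longrightarrow\;0\qquad(r\to0),\tag{1.2}$$
where $\rho$ is the law of $x$, $\mathcal R_r^*$ is the optimal value of (1.1) at budget $r$, and $\mathcal R_0^*$ is the Bayes risk. Nothing is assumed about $\mu$. We also obtain:

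- a sharp, dimension-free Gaussian tail at scale $\sqrt r$ for the distance of errors from the Bayes boundary, under a margin condition;
- martingale inequalities and a differentiation theorem for binary probability estimates;
- almost everywhere convergence along dyadic budgets for every loss, including multiclass cross-entropy;
- finite-data versions. For two classes on $\mathbb R^d$ and dyadic budgets, $n\varepsilon^d/\log\log(1/\varepsilon)\to\infty$ suffices for every distribution.

The geometric study of (1.1) goes back to [BGM], and [BS] identified the Bayes classifiers selected in $L^1$ as $\varepsilon\to0$. Recent statistical work includes minimax rates [ZPY] and central limit theorems [KK]. The empirical binary problem is a minimum vertex cover problem. Rules of this type are known to be consistent in risk on doubling spaces [KW], and their robustness at a fixed budget is studied in [BC]. Rules based on prototypes are consistent in risk on all separable metric spaces [HKSW, GW], and histograms over nested partitions can be treated by martingale convergence. Problem (1.1) involves no choice of prototypes or partitions. To our knowledge, no pointwise theorem for it was known without assumptions on the distribution.

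**Outline of the strategy.** As in [MMS], we test minimality by overwriting a classifier on a set. In place of a ball, we use the points that have survived all larger budgets. Each point of loss is then charged to another labeled point, and no labeled point is charged twice. At a single budget this is the argument behind Hajnal's lemma on maximum cliques [H]; we use that it extends to nested conflict graphs. The dilation in (1.1) plays the role of the enlarged ball in the non-doubling maximal function of [NTV]. With finite data, exchangeability lets us repeat the argument with the sample size in place of the budget. A stopping argument with Lipschitz weights then combines different scales and handles arbitrary losses.

**Organization.** Section 2 states the results, Section 3 describes a model case, and Section 4 collects preliminaries. Sections 5 and 6 treat the continuum and empirical problems. The stopping argument is proved in the appendix.

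**Notation.** Throughout, $(X,d)$ is a separable metric space, balls are open, and $S^\varepsilon:=\{x:d(x,S)<\varepsilon\}$, with $d(x,\emptyset)=\infty$. The label set $\mathcal Y$ has $2\le L<\infty$ elements, and $\mu$ is a Borel probability measure on $X\times\mathcal Y$. We put $\rho_y:=\mu(\cdot\times\{y\})$, $\rho:=\sum_y\rho_y$ and $p_y:=d\rho_y/d\rho$. A positive sequence is *lacunary* if $\varepsilon_{j+1}\le\varepsilon_j/2$. We use the convention $0\cdot\infty=0$, and the fact that $\rho$ is inner regular with respect to closed sets.

## 2. Main results

A loss is a function $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$ on a set $\mathsf A$ of actions. A predictor is an arbitrary map $u:X\to\mathsf A$. The function
$$\ell_\varepsilon u(x,y):=\sup_{z\in B(x,\varepsilon)}\ell(u(z),y)$$
is lower semicontinuous in $x$, so (1.1) is always defined. Its infimum $\mathcal R^*_\varepsilon$ is nondecreasing in $\varepsilon$. The *gap* of $u$ at budget $\varepsilon$ is $\mathcal R_{\mu,\varepsilon}(u)-\mathcal R^*_\varepsilon$. Set
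$$H(x):=\inf_{a\in\mathsf A}\sum_yp_y(x)\ell(a,y),\qquad \mathcal R_0^*:=\int H\,d\rho .$$
We assume that there are actions with $\max_y\ell(a,y)<\infty$, and that restricting to them does not change $H$. This holds for all finite losses and for cross-entropy.

### 2.1. Pointwise convergence for the continuum problem

We begin with the 0–1 loss, for which $\mathsf A=\mathcal Y$.

**Definition 2.1 (Bayes classifier and error set).** Let $p^{(1)}\ge p^{(2)}$ be the two largest of the numbers $p_y$, and put $m:=p^{(1)}-p^{(2)}$. Fix a Borel map $u_0$ with $p_{u_0(x)}(x)=p^{(1)}(x)$, and define the depth $\tau(x):=d(x,\{u_0\ne u_0(x)\})$. A point $x$ belongs to $E_r$ if there are $\varepsilon\in(0,r]$, a minimizer $u$ of $\mathcal R_{\mu,\varepsilon}$ and $z\in B(x,\varepsilon)$ with $u(z)\neq u_0(x)$.

**Theorem 2.2.** *For the 0–1 loss the following holds.*

1. *(Arbitrary data.) Estimate (1.2) holds. Consequently, for $\rho$-a.e. $x$ with $m(x)>0$ there is $r(x)>0$ such that every minimizer at every budget $\varepsilon\le r(x)$ equals $u_0(x)$ on all of $B(x,\varepsilon)$.*
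2. *(Non-degenerate data.) If $p^{(2)}\le e^{-c\min\{\tau,\zeta\}}p^{(1)}$ holds $\rho$-a.e. for some $c>0$ and $\zeta\in(0,\infty]$, then*
$$\int_{E_r\cap\{\tau>t\}}p^{(1)}\,d\rho\le\exp\Big(-\frac{c\,(t-2r)^2}{4r}\Big)\qquad\text{for }2r\le t\le\zeta.\tag{2.1}$$

**Remark 2.3 (Optimality and inexact training).** The constants $2$ in (1.2) and $4$ in (2.1) are optimal; see Examples 5.3 and 5.4. If $E_r$ is formed from a sequence of classifiers with budgets at most $r$ and gaps $\delta_j$, the proof gives (1.2) with $\sum_j\delta_j$ added on the right. Thus exact minimizers need not exist for the result to apply.

**Remark 2.4 (Hausdorff distance).** Suppose in part (2) that every $\varepsilon$-ball has mass at least $\omega$. If a minimizer disagrees with $u_0$ at a point of depth at least $t+\varepsilon$, then a whole $\varepsilon$-ball lies in $E_\varepsilon\cap\{\tau>t\}$. Hence all errors have depth at most $3\varepsilon+2\sqrt{\varepsilon\log(L/\omega)/c}$, provided this number is less than $\zeta$. For $\omega\asymp\varepsilon^d$ this is the low regularity scale of [MMS], up to a factor $\sqrt{\log(1/\varepsilon)}$. We do not recover their $O(\varepsilon)$ bound, which uses the curvature of the boundary.

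Next let $\mathcal Y=\{0,1\}$ and $\mathsf A=[0,1]$. We consider strictly proper losses in the integral form of [S]:
$$\ell(a,0)=\int_0^at\,w(t)\,dt,\qquad \ell(a,1)=\int_a^1(1-t)\,w(t)\,dt,\tag{2.2}$$
where $w>0$ and $\int_0^1t(1-t)w\,dt<\infty$. Predicting $a$ when the true probability is $p$ costs $D(p,a):=\int_p^a(t-p)w(t)\,dt$ in excess. The choice $w=2$ gives the square loss. The choice $w=1/(t(1-t))$ gives cross-entropy, with $D$ the Kullback–Leibler divergence.

**Theorem 2.5.** *For the loss (2.2), minimizers exist at every budget, and any family $(u_\varepsilon)$ of minimizers satisfies the following.*

1. *(Maximal inequality.) We have*
$$\int\sup_{\varepsilon\le r}\ \sup_{z\in B(x,\varepsilon)}D\big(p_1(x),u_\varepsilon(z)\big)\,d\rho(x)\le2(\mathcal R_r^*-\mathcal R_0^*)\longrightarrow0\qquad(r\to0).$$
*In particular $u_\varepsilon\to p_1$ holds $\rho$-a.e. as $\varepsilon\to0$.*
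2. *(Upcrossings.) Define the attacked prediction by $M_\varepsilon(x,0):=\sup_{B(x,\varepsilon)}u_\varepsilon$ and $M_\varepsilon(x,1):=\inf_{B(x,\varepsilon)}u_\varepsilon$. Let $0<s<t<1$ and $\varepsilon_1>\dots>\varepsilon_N$. The number of passages of $(M_{\varepsilon_j})_j$ from below $s$ to above $t$ has $\mu$-expectation at most $\rho_1(X)(1-s)/(t-s)$.*

Since $\rho$ and $p_1$ are arbitrary, part (1) is a differentiation theorem for bounded functions on every separable metric probability space.

The last continuum result places no structural condition on the loss.

**Theorem 2.6.** *Let $\ell$ be any loss and $(\varepsilon_j)$ a lacunary sequence. Suppose the gaps of $u_j$ at budgets $\varepsilon_j$ are summable. Then*
$$\sum_yp_y(x)\,\ell_{\varepsilon_j}u_j(x,y)\longrightarrow H(x)\qquad\text{for }\rho\text{-a.e. }x.\tag{2.3}$$

For multiclass cross-entropy, (2.3) implies that the predicted probabilities converge to $(p_y(x))_y$ uniformly on $B(x,\varepsilon_j)$. Example 5.6 shows that (2.3) can fail for $\varepsilon_j=1/j$. We do not know whether uniqueness of the Bayes action allows one to drop lacunarity for general losses.

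### 2.2. Pointwise convergence for the empirical problem

Let $(x_i,y_i)_{i\ge1}$ be independent samples from $\mu$, and put $X_n:=\{x_1,\dots,x_n\}$. We allow either $Z_n=X$ for all $n$, or the discrete domain $Z_n=X_n$ of [MMS]. The empirical problem is to minimize
$$\widehat{\mathcal R}_{n,\varepsilon}(u):=\frac1n\sum_{i=1}^n\ \sup_{z\in B(x_i,\varepsilon)\cap Z_n}\ell(u(z),y_i)$$
over all $u:Z_n\to\mathsf A$. If $Z_n=X_n$, we extend $u$ to $X$ by its value at a nearest sample. A classifier is *$s$-accurate at $x$* if $B(x,s)\cap Z_n$ is nonempty and $u=u_0(x)$ on it. This implies $u(x)=u_0(x)$.

Our distributional error is
$$b_n(s):=\inf_{\mathcal Q}\sum_{Q\in\mathcal Q}\sum_y\min\Big\{\rho_y(Q),\sqrt{\rho_y(Q)/n}\Big\},$$
where $\mathcal Q$ runs over countable Borel partitions of $X$ into sets of diameter at most $s$. By dominated convergence, $b_n(s)\to0$ as $n\to\infty$. If there is such a partition with $N$ cells, then $b_n(s)\le\sqrt{LN/n}$.

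**Theorem 2.7.** *For either choice of $Z_n$ the following holds.*

1. *(Fixed sample.) Take two classes, the 0–1 loss and $0<s\le r$. Let $\widehat E$ be the set of points at which some minimizer of $\widehat{\mathcal R}_{n,\varepsilon}$, for some $\varepsilon\in[s,r]$, is not $s/2$-accurate. Then, with $\mathbb E^*$ denoting outer expectation,*
$$\mathbb E^*\int_{\widehat E}m\,d\rho\le2(\mathcal R_r^*-\mathcal R_0^*)+2b_n(s/4).$$
2. *(Arbitrary bounded loss.) Let $0\le\ell\le1$, let $(\varepsilon_j)$ be lacunary, and suppose $\sum_jb_{n_j}(\varepsilon_j/4)<\infty$. Almost surely, every sequence of minimizers $u_j$ of $\widehat{\mathcal R}_{n_j,\varepsilon_j}$ satisfies (2.3) with $\varepsilon_j/4$ in place of $\varepsilon_j$.*

For the 0–1 loss, far fewer samples are needed, and all larger sample sizes are controlled simultaneously.

**Theorem 2.8.** *Take the 0–1 loss and a lacunary sequence $(\varepsilon_j)$. Suppose that*
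$$\frac{n_j\,\rho_y(B(x,\varepsilon_j/16))}{\log j}\longrightarrow\infty\qquad\text{for }\mu\text{-a.e. }(x,y).\tag{2.4}$$
*Then almost surely, for $\rho$-a.e. $x$ with $p^{(1)}(x)>1/2$, there is $j_0$ such that for all $j\ge j_0$ and all $n\ge n_j$, every minimizer of $\widehat{\mathcal R}_{n,\varepsilon_j}$ is $\varepsilon_j/2$-accurate at $x$.*

For two classes, this covers almost every point with a unique Bayes label.

**Remark 2.9 (Number of samples).** Every finite measure $\rho_y$ on a $d$-dimensional normed space satisfies $\liminf_{r\to0}r^{-d}\rho_y(B(x,r))>0$ at $\rho_y$-a.e. point; see [D1]. For $\varepsilon_j=2^{-j}$, condition (2.4) therefore follows from
$$n_j\varepsilon_j^d/\log\log(1/\varepsilon_j)\to\infty,$$
whatever $\mu$ is. Example 6.2 shows that this order cannot be lowered.

**Corollary 2.10.** *For every separable $X$ there is a choice of budget $\hat\varepsilon_n$, computed from $x_1,\dots,x_n$ alone, with the following property. For every distribution with two classes, almost surely, every sequence of 0–1 minimizers of $\widehat{\mathcal R}_{n,\hat\varepsilon_n}$ converges to $u_0$ at $\rho$-a.e. point of $\{m>0\}$.*

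## 3. Heuristic argument: the ultrametric case

This section is motivation and is not used in the proofs. If $d$ is an ultrametric, the $\varepsilon$-balls form a partition $\mathcal F_\varepsilon$, which is refined as $\varepsilon$ decreases. Problem (1.1) splits over the cells. For the loss (2.2), its solution is $u_\varepsilon=\mathbb E_\rho[p_1\mid\mathcal F_\varepsilon]$. Almost everywhere convergence is then martingale convergence, and Theorem 2.5(2) is Doob's bound for a $[0,1]$-valued martingale with mean $\rho_1(X)$.

In a general space there is no filtration, but two features survive. A minimizer can be compared with its modification on any set. Also, two balls that meet at one budget meet at every larger budget. These two facts are enough for stopping arguments.

## 4. Preliminaries on adversarial training

Fix a domain $Z\subset X$ on which classifiers are defined. In the continuum problem $Z=X$, and in the empirical problem $Z=Z_n$. The *protected set* of $u:Z\to\mathcal Y$ is the closed set
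$$P_\varepsilon(u):=\{(x,y): u=y\text{ on }B(x,\varepsilon)\cap Z\}.$$
The adversarial 0–1 risk under a probability measure $\lambda$ is $1-\lambda(P_\varepsilon(u))$.

Two points $(x,y)$ and $(x',y')$ *conflict* at budget $\varepsilon$ if $y\ne y'$ and $B(x,\varepsilon)\cap B(x',\varepsilon)\cap Z\neq\emptyset$. Let $N_\varepsilon(S)$ be the open set of points that conflict with a point of $S$. It increases with both $\varepsilon$ and $S$. Call $S$ *compatible* if $S\cap N_\varepsilon(S)=\emptyset$.

Protected sets are compatible. Conversely, let $S$ be compatible and put $S_y:=\{x:(x,y)\in S\}$. The sets $S_y^\varepsilon\cap Z$ are disjoint, and any classifier equal to $y$ on each $S_y^\varepsilon\cap Z$ protects $S$. In particular, restricting to Borel classifiers, as in [MMS], does not change the optimal value.

**Proposition 4.1.** *For the 0–1 loss, $\mathcal R_r^*\downarrow\mathcal R_0^*$ as $r\downarrow0$.*

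*Proof.* A protected set has at most one label over each $x$, so $\mathcal R_r^*\ge\mathcal R_0^*$. Given $\delta>0$, choose closed sets $F_y\subset\{u_0=y\}$ whose union has $\rho$-measure at least $1-\delta$. The set
$$\{(x,y):x\in F_y,\ d(x,F_{y'})\ge2r\text{ for all }y'\neq y\}$$
is compatible at budget $r$. As $r\downarrow0$, it increases to $\bigcup_yF_y\times\{y\}$, whose measure is at least $1-\mathcal R_0^*-\delta$. ∎

For the loss (2.2), define for $A\subset X$ and $t\in(0,1)$
$$J_t(A):=t\,\rho_0(A^\varepsilon)+(1-t)\,\rho_1((A^c)^\varepsilon).$$
This is the adversarial 0–1 risk of $\chi_A$ for the finite measure $\mu^t$ with components $t\rho_0$ and $(1-t)\rho_1$. The following level set construction is essentially that of Huber and Strassen [HS]; see [FN] for existence on $\mathbb R^d$. We include a proof in our generality.

**Proposition 4.2.** *Each $J_t$ has a minimizer. For the loss (2.2), minimizers of $\mathcal R_{\mu,\varepsilon}$ exist and $\mathcal R^*_\varepsilon=\int_0^1(\min J_t)\,w(t)\,dt$. If $u$ is one of them, then $\{u>t\}$ minimizes $J_t$ for every $t\in(0,1)$.*

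*Proof.* Put $G_0(A):=\rho_0(A^\varepsilon)$ and $G_1(A):=\rho_1((A^c)^\varepsilon)$. Dilation is monotone and commutes with unions. Hence both functionals are submodular, and both are lower semicontinuous along monotone sequences of sets.

Let $A_k$ be within $2^{-k}$ of $\inf J_t$. By these two properties, $\bigcup_{k\ge N}A_k$ is within $2^{1-N}$ of the infimum, and $\limsup_kA_k$ is a minimizer.

Next let $s<t$, and let $A_s,A_t$ minimize $J_s,J_t$. Write $\tilde J_t:=\frac t{1-t}G_0+G_1$. Submodularity of $\tilde J_s$ and monotonicity of $G_0$ give
$$\tilde J_s(A_s\cup A_t)+\tilde J_t(A_s\cap A_t)\le\tilde J_s(A_s)+\tilde J_t(A_t).$$
So $A_s\cup A_t$ minimizes $J_s$. Taking countable unions, we obtain minimizers $A_t$ for rational $t$ that decrease in $t$. Define $v(x):=\sup\{t:x\in A_t\}$, with $\sup\emptyset=0$. Then $\{v>s\}$ is the increasing limit of $A_t$ as $t\downarrow s$. Since $|J_t-J_s|\le|t-s|$, it minimizes $J_s$.

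The layer-cake formula gives $\mathcal R_{\mu,\varepsilon}(u)=\int_0^1J_t(\{u>t\})\,w(t)\,dt$ for every $u$. Thus $v$ is a minimizer, and every minimizer has optimal level sets for a.e. $t$. The same limit from above extends this to all $t$. ∎

## 5. The continuum problem

### 5.1. Energetic competitor

In this subsection the loss is 0–1, while the domain $Z$ and the probability measure $\lambda$ are arbitrary. Gaps are taken with respect to $Z$ and $\lambda$.

**Lemma 5.1 (Basic competitor).** *Suppose $u$ has gap at most $\delta$ at budget $\varepsilon$, and $S$ is Borel and compatible at that budget. Then*
$$\lambda(S\setminus P_\varepsilon(u))\le\lambda(P_\varepsilon(u)\cap N_\varepsilon(S))+\delta.$$

*Proof.* Change $u$ to $y$ on each $S_y^\varepsilon\cap Z$. The new classifier protects $S$. It also protects every point of $P_\varepsilon(u)\setminus N_\varepsilon(S)$. Comparing the two risks gives the claim. ∎

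**Lemma 5.2 (Successive competitors).** *Let $r_0\ge r_1\ge\dots\ge r_N>0$. Let $v_0$ be any classifier, and for $j\ge1$ let $v_j$ have gap at most $\delta_j$ at budget $r_j$. Put $P_j:=P_{r_j}(v_j)$ and $I:=\bigcap_{j\ge0}P_j$. For every Borel $S\subset P_0$ there is a Borel set*
$$C\subset N_{r_0}(S)\cap\bigcup_{j\ge1}P_j,\qquad C\cap P_0=\emptyset,$$
*such that*
$$\lambda(S\setminus I)\le\lambda(C)+\sum_j\delta_j.\tag{5.1}$$
*If $Z=X$, then $P_0\cup C$ has at most two labels over each point of $X$.*

*Proof.* For $j\geq 1$ define
$$T_j:=S\cap P_0\cap\dots\cap P_{j-1},\qquad C_j:=P_j\cap N_{r_j}(T_j).$$
Set $C_0:=P_0$ and $C:=\bigcup_{j\ge1}C_j$. Since $T_j\subset P_0$ and $r_j\le r_0$, the set $T_j$ is compatible at budget $r_j$. Lemma 5.1 gives
$$\lambda(T_j\setminus P_j)\le\lambda(C_j)+\delta_j.$$The sets $T_j\setminus P_j$ partition $S\setminus I$. For $i<j$ we have $C_j\subset N_{r_i}(P_i)$, which is disjoint from $P_i\supset C_i$. So the $C_j$ are pairwise disjoint, and summing proves (5.1).

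Now let $Z=X$. Each $P_j$ has at most one label over $x$. Suppose that $(x,b)\in C_i$, $(x,b')\in C_j$ and $(x,b'')\in C_k$, with $i<j<k$. By the definition of $C_k$, there are $(x',y')\in T_k\subset P_i\cap P_j$ and $z\in B(x,r_k)\cap B(x',r_k)$. Then
$$b=v_i(z)=y'=v_j(z)=b',$$
contradicting $C_i\cap C_j=\emptyset$. ∎

### 5.2. Convergence for the 0–1 loss

*Proof of Theorem 2.2.* The complements of protected sets are open. By the Lindelöf property, countably many minimizers already produce all of $E_r$, and $E_r$ is Borel. By monotone convergence it suffices to estimate the errors of finitely many minimizers $v_1,\dots,v_N$. We order them by decreasing budget and take $r_0=r$.

*Step 1 (Arbitrary data).* Let $v_0$ be any classifier, and apply Lemma 5.2 with $S=P_0$. With $T:=P_0\cup C$, this gives
$$\mu(I)+\mu(T)\ge2\mu(P_0)=2\big(1-\mathcal R_{\mu,r}(v_0)\big).\tag{5.2}$$
The left side equals $\int f\,d\rho$, where $f(x):=\sum_yp_y(x)(\chi_I+\chi_T)(x,y)$.

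If $I$ has a label $b$ over $x$, this is the only label of each $P_j$ over $x$, and $f(x)=2p_b(x)$. Otherwise $f(x)\le p^{(1)}(x)+p^{(2)}(x)$, by the last assertion of the lemma. So $f\le2p^{(1)}$ everywhere, and $f\le2p^{(1)}-m$ on $E:=\{x:(x,u_0(x))\notin I\}$. Since $\int p^{(1)}d\rho=1-\mathcal R_0^*$, inequality (5.2) yields
$$\int_Em\,d\rho\le2\big(\mathcal R_{\mu,r}(v_0)-\mathcal R_0^*\big).$$
The set $E$ contains the errors of $v_1,\dots,v_N$. Taking the infimum over $v_0$ and using Proposition 4.1 proves (1.2). It follows that $\{m>0\}\cap\bigcap_{r>0}E_r$ is $\rho$-null.

*Step 2 (Non-degenerate data).* Fix a label $a$. For $t\ge0$ put
$$D_t:=\{x:d(x,\{u_0\ne a\})>t\},\qquad V(t):=\rho_a(E_r\cap D_t).$$
Apply Lemma 5.2 with $v_0\equiv a$ and $S=D_{t+2r}\times\{a\}$. Now $P_0=X\times\{a\}$, so $C$ has at most one label over each $x$, and this label differs from $a$. If it has one, then $x\in(D_{t+2r})^{2r}\subset D_t$ and some $v_j(x)\ne a$, so $x\in E_r$. Passing to the limit in the finite family, we get for $0\le t\le\zeta$
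$$V(t+2r)\le\int_{E_r\cap D_t}p^{(2)}d\rho\le e^{-ct}V(t).$$
Iterating and using $\sum_{k\ge1}(t-2kr)_+\ge(t-2r)^2/(4r)$ gives
$$V(t)\le e^{-c(t-2r)^2/(4r)}\rho_a(X)\qquad\text{for }2r\le t\le\zeta.$$
Summing over $a$ proves (2.1). ∎

**Example 5.3.** On $\mathbb R$, let $\mu=\frac12\delta_{(-3,0)}+\frac14\delta_{(0,1)}+\frac14\delta_{(2,0)}$. Then $\mathcal R_0^*=0$ and $\mathcal R_{3/2}^*=\mathcal R_2^*=\frac14$. The classifier $0$ is optimal at budget $2$, and $\chi_{(-3/2,\infty)}$ is optimal at budget $3/2$. Thus $E_2\supset\{0,2\}$, and equality holds in (1.2).

**Example 5.4.** On $\mathbb R$, fix $h<2r$ and take atoms
$$\rho_1(\{kh\})=\rho_0(\{(k+1)h\})=\kappa\, e^{-chk(k+1)/2},\qquad k\ge0,$$
where $\kappa$ normalizes $\mu$. With $u_0=\chi_{(-\infty,0]}$, the hypothesis of Theorem 2.2(2) holds with $\zeta=\infty$. The two atoms of each pair conflict, so $u\equiv1$ is optimal at budget $r$. The left side of (2.1) is therefore at least $\kappa e^{-ct(t+h)/(2h)}$. Since $h$ can be arbitrarily close to $2r$, the constant $4$ cannot be decreased.

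### 5.3. Convergence of probability estimates

*Proof of Theorem 2.5.* Existence is part of Proposition 4.2. By homogeneity, Lemma 5.1 and Theorem 2.2(1) apply to the finite measures $\mu^t$.

*Step 1 (Maximal inequality).* A Bayes classifier for $\mu^t$ is $\chi_{\{p_1>t\}}$, and the measure $m\,d\rho$ becomes $|p_1-t|\,d\rho$. Let $\phi_r(t):=\min J_t$ at budget $r$, and let $\phi_0(t)$ be the Bayes risk of $\mu^t$. A direct computation gives $\mathcal R_0^*=\int\phi_0w\,dt$.

Let $\overline U(x)$ and $\underline U(x)$ be the supremum and infimum of $u_\varepsilon(z)$ over $\varepsilon\le r$ and $z\in B(x,\varepsilon)$. Both are semicontinuous. By Proposition 4.2, the set
$$E^t:=\{p_1<t<\overline U\}\cup\{\underline U<t<p_1\}$$
is contained in the error set $E_r$ of $\mu^t$. Hence
$$\int_{E^t}|p_1-t|\,d\rho\le2(\phi_r(t)-\phi_0(t)).$$
The supremum in the theorem is at most $\int_0^1\chi_{E^t}(x)|p_1(x)-t|\,w(t)\,dt$, so Tonelli's theorem proves the inequality.

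Its right side tends to zero by Proposition 4.1 and dominated convergence, since $\phi_r(t)\le\min\{t,1-t\}$. The supremum decreases as $r\downarrow0$, so it tends to zero a.e. As $w>0$, this forces $u_\varepsilon\to p_1$ a.e.

*Step 2 (Upcrossings).* Write $u_j:=u_{\varepsilon_j}$. At step $j$, call

- $(x,0)$ *high* if $u_j>t$ somewhere on $B(x,\varepsilon_j)$, and *low* if $u_j\le s$ everywhere on it;
- $(x,1)$ *high* if $u_j>t$ everywhere on $B(x,\varepsilon_j)$, and *low* if $u_j\le s$ somewhere on it.

Define Borel states on $X\times\{0,1\}$ by $\sigma_0:=0$, and by $\sigma_j:=1$ at high points, $\sigma_j:=0$ at low points, and $\sigma_j:=\sigma_{j-1}$ elsewhere.

Suppose $(x,0)$ and $(x',1)$ conflict at budget $\varepsilon_j$. At each step $i\le j$, if $(x',1)$ is high then so is $(x,0)$, and if $(x,0)$ is low then so is $(x',1)$. Induction gives
$$\sigma_i(x',1)\le\sigma_i(x,0)\qquad\text{for }i\le j.\tag{5.3}$$

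Let $\alpha_y$ be the $\rho_y$-integral of the number of switches of $(\sigma_j(\cdot,y))_j$ from $0$ to $1$. Let $\beta_y$ be the same for switches from $1$ to $0$.

Apply Lemma 5.1 to $\mu^t$, the minimizer $\chi_{\{u_j>t\}}$ with protected set $P$, and $S=\{(x,0):\sigma_{j-1}=0\}$. The points of $S\setminus P$ are exactly those of label $0$ that switch up at step $j$. By (5.3), every point of $P\cap N_{\varepsilon_j}(S)$ has label $1$ and also switches up. Summing in $j$ gives
$$t\alpha_0\le(1-t)\alpha_1.$$
In the same way, using $\mu^s$, $\chi_{\{u_j>s\}}$ and $S=\{(x,1):\sigma_{j-1}=1\}$ gives
$$(1-s)\beta_1\le s\beta_0.$$
Also $\beta_0\le\alpha_0$ and $\alpha_1\le\beta_1+\rho_1(X)$. Therefore
$$\alpha_1\le\frac{s(1-t)}{t(1-s)}\alpha_1+\rho_1(X),\qquad\text{so}\qquad\alpha_0+\alpha_1\le\frac{\alpha_1}t\le\rho_1(X)\frac{1-s}{t-s}.$$
Each passage of $M$ from below $s$ to above $t$ contains a switch up, which completes the proof. ∎

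### 5.4. Convergence for arbitrary losses

For a general loss, overwriting a predictor creates a boundary cost that may far exceed the gain per unit mass. The following estimate absorbs such costs. It is proved in Appendix A.

**Proposition 5.5 (Summation over scales).** *Let $F\subset X$ be closed, let $(\delta_j)$ be lacunary, and let $\psi_j:X\to[0,1]$ be $1/\delta_j$-Lipschitz. Suppose there are $K,R\ge1$ and summable $e_j\ge0$ such that, for all large $j$ and all Borel $S\subset F$,*
$$\int_S\psi_j\,d\rho\le K\int_{S^{R\delta_j}\setminus S}\psi_j\,d\rho+e_j.\tag{5.4}$$
*Then $\sum_j\psi_j<\infty$ holds $\rho$-a.e. on $F$.*

*Proof of Theorem 2.6.*

*Step 1 (Passing to a smaller budget).* Set $\delta_j:=\varepsilon_j/4$ and
$$\Delta_j:=\mathcal R_{\mu,\varepsilon_j}(u_j)-\mathcal R^*_{\delta_j}.$$
Since $\delta_j\ge\varepsilon_{j+2}$ and the optimal values are monotone and finite, telescoping gives $\sum_j\Delta_j<\infty$. The predictor $u_j$ has gap at most $\Delta_j$ at budget $\delta_j$, and
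$$\int(\ell_{\varepsilon_j}u_j-\ell_{\delta_j}u_j)\,d\mu\le\Delta_j.\tag{5.5}$$

*Step 2 (Localization).* The left side of (2.3) is always at least $H(x)$. Suppose its upper limit exceeds $H$ on a set of positive measure.

The finite loss vectors $(\ell(a,y))_y\in\mathbb R^L$ have a countable dense subset. Moreover, for each $\theta>0$ and each $x$ there is a rational vector $q$ with $(1-\theta)p_y(x)\le q_y\le p_y(x)$. By countability and inner regularity, we can therefore find an action $a$ with $\Lambda:=\max_y\ell(a,y)<\infty$, a vector $q\ge0$, numbers $h$ and $\gamma>0$, and a closed set $F$ with $\rho(F)>0$, such that on $F$
$$q_y\le p_y,\qquad\sum_yp_y\,\ell(a,y)\le h,\qquad\limsup_jG_j>h+2\gamma.\tag{5.6}$$
Here and below,
$$G_j:=\sum_yq_y\,\ell_{\varepsilon_j}u_j(\cdot,y),\qquad g_j:=\sum_yq_y\,\ell_{\delta_j}u_j(\cdot,y).$$

*Step 3 (Choosing a good level).* By (5.5), $\sum_j\int_F(G_j-g_j)\,d\rho<\infty$. By Fubini's theorem there is $s\in(h+\gamma,h+2\gamma)$ for which
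$$\beta_j:=\rho\big(F\cap\{g_j\le s<G_j\}\big)$$
is summable. Let $W_j:=\{g_j>s\}$. Since $g_j(x')\le G_j(x)$ whenever $d(x,x')<3\delta_j$, we have
$$\rho\big(F\cap W_j^{3\delta_j}\setminus W_j\big)\le\beta_j.\tag{5.7}$$
Define $\psi_j:=\min\{1,(3-d(\cdot,W_j)/\delta_j)_+\}$. It equals $1$ on $W_j^{2\delta_j}$ and vanishes outside $W_j^{3\delta_j}$.

*Step 4 (The competitor).* For Borel $S\subset F$, put $T:=S\cap W_j$ and change $u_j$ to $a$ on $T^{\delta_j}$. Consider the conditional adversarial risk at budget $\delta_j$. On $T$ it falls from more than $s$ to at most $h$. On $T^{2\delta_j}\setminus T$ it rises by at most $\Lambda$. Elsewhere it is unchanged. Thus
$$\gamma\rho(T)\le\Lambda\,\rho(T^{2\delta_j}\setminus T)+\Delta_j.$$
Using (5.7) on both sides, we obtain
$$\gamma\int_S\psi_j\,d\rho\le\Lambda\int_{S^{2\delta_j}\setminus S}\psi_j\,d\rho+\Delta_j+(\Lambda+\gamma)\beta_j.$$
By Proposition 5.5, a.e. $x\in F$ lies in only finitely many $W_j$. Since $\sum_j\beta_j<\infty$, the Borel–Cantelli lemma then gives $G_j(x)\le s$ for all large $j$, for a.e. $x\in F$. This contradicts (5.6). ∎

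**Example 5.6.** Let $\rho$ be uniform on $[-1,2]$. Let $p_1$ equal $1$, $\frac12$ and $0$ on the three unit intervals from left to right, and take the 0–1 loss with $\varepsilon<1/2$.

For $h<2\varepsilon$, pairing $(x,1)$ with $(x+h,0)$ over $x\in[-h,1]$ shows $\mathcal R^*_\varepsilon\ge(1+h)/6$. Hence every $\chi_{(-\infty,\theta)}$ with $\theta\in[\varepsilon,1-\varepsilon]$ is a minimizer, since its risk is $(1+2\varepsilon)/6$.

For $\varepsilon_j=1/j$, we can choose $\theta_j$ so that the balls $B(\theta_j,\varepsilon_j)$ cover each point of $(0,1)$ infinitely often. On these balls the left side of (2.3) equals $1$, whereas $H=\frac12$.

## 6. The empirical problem

### 6.1. Probabilistic setting

Let $\nu$ be the empirical measure of the first $n$ samples. For a countable Borel partition $\mathcal Q$, put
$$V:=\sum_{Q,y}\big((\mu-\nu)(Q\times\{y\})\big)_+=\sum_{Q,y}\big((\nu-\mu)(Q\times\{y\})\big)_+.$$
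By the binomial variance, $\mathbb EV$ is at most the sum in the definition of $b_n$.

*Proof of Theorem 2.7(1).* Let the cells have diameter at most $s/4$, and let $v$ be a continuum minimizer at budget $r$. Consider the family consisting of $v|_{Z_n}$ and all empirical minimizers with budgets in $[s,r]$. Let $I$ and $T$ be the intersection and union of their protected sets. These sets have finitely many traces on the sample. Lemma 5.2 therefore gives, as in (5.2),
$$\nu(I)+\nu(T)\ge2\big(1-\mathcal R_{\nu,r}(v)\big).$$

Call $Q$ *pure with label $b$* if it contains a sample and every classifier of the family equals $b$ on $Q^{s/2}\cap Z_n$. Define $f(x,y):=2\chi_{\{y=b\}}$ for $x$ in such a cell, and $f:=1$ on all other cells.

If $x_i\in Q$, then $Q^{s/2}\subset B(x_i,s)$. So no sample in an impure cell belongs to $I$, and $\chi_I+\chi_T\le f$ on the sample. On the other hand, $\sum_yp_yf\le2p^{(1)}-m\chi_{\widehat E}$ pointwise. Since $\int f\,d(\nu-\mu)\le2V$, we find
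$$\int_{\widehat E}m\,d\rho\le2\big(\mathcal R_{\nu,r}(v)-\mathcal R_0^*\big)+2V.$$
Taking expectations and then the infimum over $\mathcal Q$ proves the claim. ∎

*Proof of Theorem 2.7(2).* Take $n=n_j$, with empirical measure $\nu_j$. Choose cells of diameter at most $\varepsilon_j/4$ with $\mathbb EV_j\le b_{n_j}(\varepsilon_j/4)+2^{-j}$. Fix a deterministic $v_j$ with gap at most $2^{-j}$ at budget $\varepsilon_j$.

Suppose $x$ and $x_i$ share a cell and $z\in B(x,\varepsilon_j/4)$. Then both $z$ and any sample nearest to $z$ lie in $B(x_i,\varepsilon_j)$. So $\ell_{\varepsilon_j/4}u_j(x,y_i)$ is at most the empirical loss of the $i$-th sample. Comparing cell by cell gives
$$\mathcal R_{\mu,\varepsilon_j/4}(u_j)\le\widehat{\mathcal R}_{n_j,\varepsilon_j}(u_j)+V_j\le\mathcal R_{\nu_j,\varepsilon_j}(v_j)+V_j.$$
Thus the gap of $u_j$ at budget $\varepsilon_j/4$ is at most
$$\xi_j:=\mathcal R_{\nu_j,\varepsilon_j}(v_j)+V_j-\mathcal R^*_{\varepsilon_j/4}.$$
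The same comparison applied to $v_j$ shows $\xi_j\ge0$. Telescoping gives $\sum_j\mathbb E\xi_j<\infty$. Hence the gaps are almost surely summable, and Theorem 2.6 applies. ∎

### 6.2. Empirical energetic competitor

Fix a budget $\varepsilon$ and a label $a$, and take the 0–1 loss. Let $\Gamma_n$ be the conflict graph on $\{1,\dots,n\}$ for the domain $Z_n$. Write $\Gamma_n(I)$ for the set of neighbors of $I$. The graph depends measurably on the sample, and every edge of $\Gamma_n$ is an edge of $\Gamma_{n+1}$.

By Section 4, a classifier is a minimizer exactly when its protected samples form a maximum independent set, and every maximum independent set arises in this way. Define

- $U_n$: the indices with label $a$ that are missing from some maximum independent set of $\Gamma_n$;
- $K_n$: the indices with another label that belong to some maximum independent set of $\Gamma_n$.

Every neighbor of $K_n$ with label $a$ lies in $U_n$. Lemma 5.2, applied to the empirical measure with $v_0\equiv a$ and equal budgets, gives
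$$|I\cap U_n|\le|K_n\cap\Gamma_n(I)|\quad\text{for every set $I\subset\{1,\dots,n\}$ of indices with label }a.\tag{6.1}$$

**Lemma 6.1 (All sample sizes at once).** *Fix $n_0\ge1$, and let $U:=\bigcup_{n\ge n_0}U_n$ and $K:=\bigcup_{n\ge n_0}K_n$. For every Borel $S\subset X$,*
$$\mathbb P(x_1\in S,\ 1\in U)\le\mathbb P(x_1\in S^{2\varepsilon},\ 1\in K).$$

*Proof.* Fix $N\ge n_0$. For $n_0\le n\le N$ put
$$I_n:=\{i\le n:\ y_i=a,\ x_i\in S,\ i\notin U_k\text{ for all }n<k\le N\}.$$
Permuting the first $n$ samples permutes $I_n$, $U_n$, $K_n$ and $\Gamma_n$ in the same way. Taking expectations in (6.1) and dividing by $n$ therefore gives
$$\mathbb P(1\in I_n\cap U_n)\le\mathbb P\big(1\in K_n\cap\Gamma_n(I_n)\big).$$
The events on the left partition $\{x_1\in S,\ 1\in\bigcup_{n=n_0}^NU_n\}$.

The events on the right are contained in $\{x_1\in S^{2\varepsilon},\,1\in K\}$, and they are pairwise disjoint. Indeed, suppose $1\in K_k$ with $n<k\le N$. Then each neighbor of $1$ in $\Gamma_n$ with label $a$ lies in $U_k$, and hence not in $I_n$.

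Summing in $n$ and letting $N\to\infty$ proves the lemma. ∎

### 6.3. Convergence at the optimal sample size

*Proof of Theorem 2.8.* Put $\delta_j:=\varepsilon_j/16$, and fix a label $a$ and $\gamma\in(0,1/4)$. By Egorov's theorem and inner regularity, it suffices to prove the conclusion on a nonempty closed set $F\subset\{p_a\ge\frac12+2\gamma\}$ on which (2.4) holds uniformly for $y=a$. Fix a large $j$, write $\delta=\delta_j$ and $\varepsilon=\varepsilon_j$, and use the sets $U,K$ of Lemma 6.1 with $n_0=n_j$.

*Step 1 (Cells and a Lipschitz weight).* Choose a maximal $2\delta$-separated set of centers $z$ in $F$. It is finite, because the balls $B(z,\delta)$ are disjoint and have mass bounded below. Partition $F^\delta$ by nearest center, breaking ties in a fixed order. The cells satisfy $B(z,\delta)\subset Q\subset B(z,3\delta)$. In particular,
$$k_j:=\min_Qn_j\rho_a(Q)\qquad\text{satisfies}\qquad k_j/\log j\to\infty.$$

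Let $\mathsf U_Q$ be the event that every $i\le n_j$ with $x_i\in Q$ and $y_i=a$ belongs to $U$. Let $\mathsf K_Q$ be the event that some $i\le n_j$ with $x_i\in Q$ belongs to $K$. Define
$$\mathsf B_j(x):=\bigcap_{Q:\,d(x,Q)<\delta}\mathsf U_Q,\qquad\psi_j(x):=\min\Big\{1,\ \min_Q\big(\mathbb P(\mathsf U_Q)+d(x,Q)/\delta\big)\Big\}.$$
The function $\psi_j$ is $1/\delta$-Lipschitz. Every cell in the intersection lies in $B(x,7\delta)\subset B(x,\varepsilon/2)$. This has two consequences.

First, suppose some minimizer with $n\ge n_j$ is not $\varepsilon/2$-accurate at $x\in F$. Then it protects no sample of label $a$ in $B(x,\varepsilon/2)$, so $\mathsf B_j(x)$ occurs.

Second, $\mathsf K_Q\subset\mathsf B_j(x)$ for $x\in Q$. Indeed, samples with different labels at distance less than $13\delta<\varepsilon$ conflict, for either choice of $Z_n$. Hence
$$\mathbb P(\mathsf K_Q)\le\mathbb P(\mathsf B_j(x))\le\psi_j(x)\le\mathbb P(\mathsf U_Q)\qquad\text{for }x\in Q.\tag{6.2}$$

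*Step 2 (Cell counts).* Let $\alpha_Q$ be the fraction of the first $n_j$ samples that lie in $Q$ with label $a$. Let $\beta_Q$ be the fraction that lie in $Q$ with other labels. The Chernoff and Bernstein inequalities give
$$\mathbb P\big(\alpha_Q<(1-\gamma)\rho_a(Q)\big)\le e^{-\gamma^2k_j/2},$$
$$\mathbb P\big(\beta_Q-\mathbb E\beta_Q>t\rho(Q)\big)\le e^{-\gamma tk_j/3}\qquad\text{for }t\ge\gamma.$$
We integrate the second bound in $t$ and use (6.2). For all large $j$ this yields
$$\begin{aligned}
\mathbb E[\alpha_Q\chi_{\mathsf U_Q}]&\ge\int_Q(1-\gamma)p_a\psi_j\,d\rho-j^{-2}\rho(Q),\\
\mathbb E[\beta_Q\chi_{\mathsf K_Q}]&\le\int_Q(1-p_a+\gamma)\psi_j\,d\rho+j^{-2}\rho(Q).
\end{aligned}\tag{6.3}$$

*Step 3 (Summing over scales).* Let $S\subset F$ be Borel, and let $\tilde S$ be the union of the cells that meet $S$. Then $\tilde S^{2\varepsilon}\subset S^{38\delta}$, and every cell meeting this set lies in $S^{44\delta}$. Apply Lemma 6.1 to $\tilde S$ and average over the first $n_j$ indices:
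$$\sum_{Q\subset\tilde S}\mathbb E[\alpha_Q\chi_{\mathsf U_Q}]\le\sum_{Q\subset S^{44\delta}}\mathbb E[\beta_Q\chi_{\mathsf K_Q}]+\rho(F^{38\delta}\setminus F^\delta).$$
On $F$ we have $(1-\gamma)p_a-(1-p_a+\gamma)\ge2\gamma$. Inserting (6.3) therefore gives
$$2\gamma\int_S\psi_j\,d\rho\le2\int_{S^{44\delta_j}\setminus S}\psi_j\,d\rho+2j^{-2}+\rho(F^{38\delta_j}\setminus F^{\delta_j}).$$
By lacunarity, each point lies in at most six of the shells $F^{38\delta_j}\setminus F^{\delta_j}$. So the error terms are summable.

Proposition 5.5 and (6.2) now give $\sum_j\mathbb P(\mathsf B_j(x))<\infty$ for a.e. $x\in F$. The events $\mathsf B_j(x)$ are jointly measurable in $x$ and the sample. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

*Proof of Corollary 2.10.* Fix a dense sequence $(z_l)$ in $X$ and put
$$O_{n,j}:=\bigcup_{l\le\sqrt n}B(z_l,2^{-j-5}).$$
For $n\ge3$, let $\hat\jmath_n$ be the largest $j\le\log n$ such that at most $n/j^2$ of $x_1,\dots,x_n$ lie outside $O_{n,j}$. Set $\hat\varepsilon_n:=2^{-\hat\jmath_n}$. For the analysis, let $\varepsilon_j:=2^{-j}$, and let $n_j$ be the least $n\ge e^j$ with $\rho(O_{n,j}^c)\le2j^{-2}$.

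By Hoeffding's inequality and the Borel–Cantelli lemma, the following holds almost surely. For all large $n$ and all $j\le\log n$, the empirical and true masses of $O_{n,j}$ differ by at most $(\log n)^{-2}$. Hence $\hat\jmath_n\to\infty$, and $n\ge n_{\hat\jmath_n}$ for all large $n$.

If $x\in B(z_l,2^{-j-5})$, then this ball is contained in $B(x,\varepsilon_j/16)$. Consequently
$$\mu\big\{(x,y):\rho_y(B(x,\varepsilon_j/16))\le n_j^{-3/4}\big\}\le2j^{-2}+2n_j^{-1/4}.$$
The right side is summable, and $n_j^{1/4}\ge e^{j/4}$. So (2.4) holds and Theorem 2.8 applies. ∎

**Example 6.2.** Let $\rho$ be uniform on $[0,1]^d$, with two classes and $p_1\equiv1/3$. Take $\varepsilon_j=2^{-j}$ and $n_j=\lceil k_j2^{jd}\rceil$, where $1\le k_j=o(\log j)$. Fix an interior point $x$.

Suppose that exactly one of the first $n_j$ samples lies in $B(x,3\varepsilon_j)$, and that it lies in $B(x,\varepsilon_j/2)$ with label $1$. This sample has no conflicts, so every minimizer protects it and predicts $1$ at $x$.

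For $j=l^2$, consider the same event using only the indices in $(n_{(l-1)^2},n_{l^2}]$. For large $l$ these events are independent and have probability $l^{-o(1)}$. The probability that an earlier sample lies in $B(x,3\varepsilon_{l^2})$ is $O(2^{-2ld}\log l)$, which is summable. Thus almost surely $x$ is misclassified infinitely often, and $\log j$ in (2.4) cannot be replaced by $o(\log j)$.

## Appendix A. Summation over scales

*Proof of Proposition 5.5.* Fix a large $J$ and set
$$\Sigma_j:=\sum_{J\le i<j}\psi_i,\qquad\Sigma:=\sum_{i\ge J}\psi_i,\qquad T:=2K(R+1),\qquad S_j:=F\cap\{\Sigma_j<T\}.$$
By lacunarity, $\Sigma_j$ has Lipschitz constant at most $\sum_{i<j}1/\delta_i\le1/\delta_j$. Therefore
$$\Sigma_j<T+R\quad\text{on }S_j^{R\delta_j}.$$

Apply (5.4) to $S_j$ and sum over $j\ge J$. On the left, $\sum_j\psi_j\chi_{S_j}\ge\min\{\Sigma,T\}$ on $F$. On the right, the integrand is
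$$\Theta:=\sum_{j\geq J}\psi_j\chi_{S_j^{R\delta_j}\setminus S_j}.$$

Outside $F$, we have $\Theta\le T+R+1$, and $\Theta$ vanishes outside $F^{R\delta_J}$. A point $x\in F$ contributes only at indices with $T\le\Sigma_j(x)<T+R$. Hence on $F$,
$$K\Theta\le K(R+1)\chi_{\{\Sigma\ge T\}}\le\tfrac12\min\{\Sigma,T\}.$$
Absorbing this term on the left gives
$$\frac12\int_F\min\{\Sigma,T\}\,d\rho\le K(T+R+1)\,\rho(F^{R\delta_J}\setminus F)+\sum_{j\ge J}e_j.$$
The left side is at least $\frac T2\rho(F\cap\{\sum_j\psi_j=\infty\})$. Since $F$ is closed, the right side tends to zero as $J\to\infty$. ∎

## References

[ABC] C. Abraham, G. Biau and B. Cadre, *On the kernel rule for function classification*, Ann. Inst. Statist. Math. 58 (2006).

[BC] R. Bhattacharjee and K. Chaudhuri, *When are non-parametric methods robust?*, ICML, 2020.

[BGM] L. Bungert, N. García Trillos and R. Murray, *The geometry of adversarial training in binary classification*, Inf. Inference 12 (2023).

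[BS] L. Bungert and K. Stinson, *Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning*, Calc. Var. Partial Differential Equations 63 (2024).

[CG] F. Cérou and A. Guyader, *Nearest neighbor classification in infinite dimension*, ESAIM Probab. Stat. 10 (2006).

[D1] L. Devroye, *On the almost everywhere convergence of nonparametric regression function estimates*, Ann. Statist. 9 (1981).

[D2] L. Devroye, *Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates*, Z. Wahrsch. Verw. Gebiete 61 (1982).

[FN] N. S. Frank and J. Niles-Weed, *Existence and minimax theorems for adversarial surrogate risks in binary classification*, J. Mach. Learn. Res. 25 (2024).

[GW] L. Györfi and R. Weiss, *Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces*, J. Mach. Learn. Res. 22 (2021).

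[H] A. Hajnal, *A theorem on $k$-saturated graphs*, Canad. J. Math. 17 (1965).

[HKSW] S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss, *Universal Bayes consistency in metric spaces*, Ann. Statist. 49 (2021).

[HS] P. J. Huber and V. Strassen, *Minimax tests and the Neyman–Pearson lemma for capacities*, Ann. Statist. 1 (1973).

[KK] J. Kim and D. Kwon, *Statistical inference for adversarial training: central limit theorems via optimal transport*, arXiv:2609.22240.

[KW] A. Kontorovich and R. Weiss, *A Bayes consistent 1-NN classifier*, AISTATS, 2015.

[Ma] A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu, *Towards deep learning models resistant to adversarial attacks*, ICLR, 2018.

[MM] R. Morris and R. Murray, *Uniform convergence of adversarially robust classifiers*, European J. Appl. Math. (2026).

[MMS] R. Morris, R. Murray and K. Stinson, *On the tradeoff between robustness and geometric accuracy in adversarial training*, arXiv:2610.22955.

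[Na] P. Nakkiran, *Adversarial robustness may be at odds with simplicity*, arXiv:1901.00532.

[NTV] F. Nazarov, S. Treil and A. Volberg, *Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces*, Int. Math. Res. Not. (1998).

[P] D. Preiss, *Gaussian measures and the density theorem*, Comment. Math. Univ. Carolin. 22 (1981).

[S] M. J. Schervish, *A general method for comparing probability assessors*, Ann. Statist. 17 (1989).

[T] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner and A. Madry, *Robustness may be at odds with accuracy*, ICLR, 2019.

[ZPY] Y. Zhang, J. Peng and Y. Yang, *Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates*, arXiv:2611.19347.
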